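# Certified Neural Networks: a Dichotomy for Synthesis from Linear Properties on Multiple Input-Output Pairs

Claude

*Autonomous unpublished manuscript*

Monotonicity, robustness, fairness and convexity relate the outputs of a neural network on several inputs. Suppose that some function meets a set of such requirements. Can we build a ReLU network that meets them up to a tolerance ε and fits the data at least as well? We answer this question for linear properties, whose precondition is a polytope and whose postcondition is a linear inequality. Inputs and outputs are bounded, the loss is the square loss, and the architecture is free. Fix a finite language of output coefficients. If it passes a linear programming test that we call balance, then for every fixed ε > 0 such a network can be built in polynomial time. The input dimension is part of the instance, and no verifier, continuity assumption or Lipschitz bound is needed. If the language fails the test, then for all small ε the problem is NP-hard. In that case there are also realizable properties on a two-dimensional input domain that have no ε-certified network. Every finite set of counterexamples to them can be repaired, yet counterexample-guided synthesis never ends. The obstruction is a paradox of the Banach–Tarski kind.

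## 1 Introduction and Related Work

A verifier tells us whether a given network satisfies a property. For ReLU networks, finding a violation is NP-complete (Katz et al. 2017), and this remains true for relational properties such as monotonicity (Wurm 2026). Synthesis asks for a network that passes the verifier. Methods exist for particular requirements, notably monotonicity (Liu et al. 2020; Sivaraman et al. 2020), and for constraints on one input-output pair (Goyal et al. 2024). Termination of counterexample-guided repair has been proved for restricted models such as linear ones (Boetius et al. 2023).

Zavatteri, Bresolin, and Navarin (2026) pose the general problem. Given a dataset, a tolerance ε and a realizable set of linear arithmetic properties, find an ε-certified network of minimal loss. They use Counter Example Guided Inductive Synthesis (CEGIS), in which counterexamples receive repaired labels and join the training data. They prove termination for properties on one pair, assuming a continuous realizing function and a uniformly Lipschitz learner that fits the repaired labels. For properties on multiple pairs they leave termination open, even for specific classes, and they observe that their repair step does not scale.

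We determine when this problem can be solved for properties without disjunctions. As in Schaefer's theorem for satisfiability (Schaefer 1978), we classify the languages from which constraints are drawn. Table 1 shows the outcome.

**Table 1.** Synthesis from linear properties, for a fixed language and a fixed small ε.

| | Balanced language | Unbalanced language |
|---|---|---|
| Realizable properties have an ε-certified network | Always | Not always |
| Building one of minimal loss | Polynomial time | NP-hard, even if an exactly certified network exists |
| CEGIS on realizable properties | A variant always terminates | Can run forever with every learner |
| Example postconditions | Monotonicity, robustness, convexity | Supermodularity |

Several ingredients come from other areas. Our algorithm is a continuous form of arc consistency, which solves the finite constraint languages of width one (Feder and Vardi 1998; Dalmau and Pearson 1999). Balance is the q-Horn condition (Boros et al. 1990) for a formula that we attach to the language. A similar condition appears in the complexity of integer linear systems (Kimura and Makino 2016).

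The closest relatives of our paradox concern finite constraint languages. Thornton (2022) shows that solvable Borel instances always have Borel solutions exactly in width one. Tardif (2025) uses the Banach–Tarski construction to obtain non-measurable sets from compactness outside width one. In our setting the values are real, the obstruction must survive a tolerance, and the instance must be described by finitely many rational polytopes. We know of no earlier complexity classification of this synthesis problem.

### Contribution and Organization

- Section 2 defines networks and properties, and lists the results that we use.
- Section 3 defines balance and states the dichotomy.
- Section 4 gives the polynomial-time algorithm for balanced languages and fixed ε.
- Section 5 shows that every unbalanced language simulates one class of constraint systems, and derives the paradox and NP-hardness.
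- Section 6 applies the dichotomy to termination of CEGIS.
- Section 7 shows that hardness returns if ε is part of the input or postconditions have disjunctions.
- Section 8 concludes.

## 2 Background

### 2.1 ReLU Neural Networks

Inputs range over $X=[0,1]^n$ and outputs over $Y=[-1,1]^m$. A *network* is a feedforward ReLU network with rational weights that maps $X$ into $Y$. Its size is the length of its binary description. ReLU units compute maxima, minima and clipping to an interval, so the range condition can always be enforced. Every continuous rational piecewise-linear function $X\to Y$ is computed by a network (Arora et al. 2018). Distances and Lipschitz constants refer to the maximum norm.

### 2.2 Properties

*Definition 2.1 (Language).* A *form* is a nonzero vector $c\in\mathbb Q^m$. A *type* is a tuple $(c_1,\dots,c_k)$ of forms, with $k\ge1$. A *language* $\Gamma$ is a finite set of types that includes $(e_i)$ and $(-e_i)$ for every unit vector $e_i$. We write $C$ for the set of forms occurring in $\Gamma$, and $K$ for the maximum of $\sum_j\|c_j\|_1$ over its types.

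*Definition 2.2 (Linear property).* A *property over* $\Gamma$ is an implication
$$\mathbf x=(x_1,\dots,x_k)\in A\ \Rightarrow\ \sum_{j=1}^k c_j\cdot y_j\le b(\mathbf x),$$
where $(c_1,\dots,c_k)\in\Gamma$, the polytope $A\subseteq X^k$ is given by rational non-strict inequalities, and $b$ is a rational affine function.

The language restricts only the coefficients of the outputs. A union of polytopes in a precondition, or a conjunction in a postcondition, is written as several properties.

Let $\mathcal P$ be a finite set of properties. A function $f:X\to Y$ *satisfies* $\mathcal P$ if all its implications hold with $y_j=f(x_j)$. It is *ε-certified* if they hold with $\le b$ replaced by $<b+\varepsilon$. It *violates* $\mathcal P$ *by at most* $\eta$ if they hold with $\le b+\eta$.

The set $\mathcal P$ is *realizable* if some function, continuous or not, satisfies it. A *repair* of a finite set $S\subseteq X$ is a labeling $S\to Y$ that satisfies $\mathcal P$ on all tuples from $S$.

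### 2.3 Results That We Use

1. Linear programs and convex quadratic programs can be solved exactly in polynomial time. Vertices of a rational polytope have bit length bounded by a fixed polynomial in the length of its description (Schrijver 1986; Kozlov et al. 1980).
2. It is NP-hard to distinguish satisfiable 3-CNF formulae from those in which every assignment satisfies at most $9/10$ of the clauses. It is NP-hard to approximate the size of a minimum vertex cover within any factor below $7/6$ (Håstad 2001).
3. There are constants $d_0,h_0>0$ such that, for every $q$, one can construct in time polynomial in $q$ a $d_0$-regular multigraph on $q$ vertices in which at least $h_0|V|$ edges leave each set $V$ of at most $q/2$ vertices (Dinur 2007).

## 3 Realizability and Balanced Languages

A dataset $\mathcal D$ is a finite list of rational pairs $(d,y)\in X\times Y$. The loss of $f$ is $\mathcal L(f)=\sum_{(d,y)\in\mathcal D}\|f(d)-y\|_2^2$. The following problem is that of Zavatteri et al. (2026, Definition 3.4) for linear properties on multiple pairs, with an explicit meaning for minimal loss.

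*Definition 3.1 (Problem statement).* An instance of $\mathrm{Synth}(\Gamma,\varepsilon)$ consists of $n$ in unary, a realizable set $\mathcal P$ of properties over $\Gamma$, and a dataset $\mathcal D$. A solution is a network $N$ such that:

- $N$ is ε-certified for $\mathcal P$;
- $\mathcal L(N)\le\mathcal L(f)$ for every function $f$ that satisfies $\mathcal P$.

A *circuit* is a minimal linearly dependent set $Z\subseteq C$ whose dependency $\sum_{c\in Z}\lambda_c c=0$ has all $\lambda_c>0$. We fix rational coefficients $\lambda_c$ for each circuit. Every form $c$ lies in the circuit consisting of $c$ and the vectors $-\mathrm{sgn}(c\cdot e_i)e_i$ with $c\cdot e_i\ne0$.

*Definition 3.2 (Balance).* The language $\Gamma$ is *balanced* if there is $\beta:C\to[0,1]$ such that
$$\sum_{j=1}^k\beta(c_j)\le1\ \text{ for every type }(c_1,\dots,c_k),\qquad \sum_{c\in Z}\bigl(1-\beta(c)\bigr)\le1\ \text{ for every circuit }Z.$$

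These are linear inequalities, so $\beta$ can be taken rational. Here are some examples.

1. If every type has length one, then $\beta=1$ works.
2. Suppose that all forms are multiples of unit vectors and all types have length at most two. Then circuits have two elements and $\beta=1/2$ works. This covers any combination of output bounds, monotonicity, global robustness, individual fairness and symmetries stated on single outputs. It includes properties $P_1$–$P_3$ of the robot case study of Zavatteri et al. (2026), read over real inputs.
3. Suppose that $m=1$ and every type has at most one positive entry. Take $\beta=1$ on positive forms and $\beta=0$ on negative forms. This covers midpoint convexity and subadditivity, together with monotonicity and robustness.
4. Supermodularity has type $(1,1,-1,-1)$, which requires $\beta(1)+\beta(-1)\le1/2$. The circuit $\{1,-1\}$ requires $\beta(1)+\beta(-1)\ge1$. A language with this type is unbalanced.
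5. Robust outputs with a prescribed sum use the types $(e_i,-e_i)$, $(\mathbf 1)$ and $(-\mathbf 1)$, where $\mathbf 1=\sum_ie_i$. For $m=2$, take $\beta(\pm e_i)=1/2$ and $\beta(\pm\mathbf 1)=1$. In general, the circuits $\{\mathbf 1,-e_1,\dots,-e_m\}$ and $\{-\mathbf 1,e_1,\dots,e_m\}$ give $\sum_i(2-\beta(e_i)-\beta(-e_i))\le2$, and each term is at least one. So the language of robust class probabilities is balanced for two classes and unbalanced for three.

**Theorem 3.3 (Dichotomy).** *Let $\Gamma$ be a language.*

*(a) If $\Gamma$ is balanced, then for every fixed rational $\varepsilon>0$ every instance of $\mathrm{Synth}(\Gamma,\varepsilon)$ has a solution, and one can be computed in polynomial time. If $\mathcal P$ is not promised to be realizable, the algorithm returns either an ε-certified network or a finite set of inputs that has no repair.*

*(b) If $\Gamma$ is unbalanced, there is $\varepsilon_0>0$ such that for every $0<\varepsilon\le\varepsilon_0$:*

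1. *some realizable set of properties over $\Gamma$ with $n=2$ has no continuous ε-certified function, and hence no ε-certified network;*
2. *$\mathrm{Synth}(\Gamma,\varepsilon)$ is NP-hard, even on instances whose properties are satisfied exactly by some network.*

## 4 Synthesis for Balanced Languages

Fix $\Gamma$, a rational $\beta$ as in Definition 3.2, and an integer $T\ge1$. We propagate bounds on the outputs for $T$ rounds and use $\beta$ to select an output between them. We then choose the labels of the data and turn the selection into a network.

Let $S_{\mathcal D}$ be the set of inputs in $\mathcal D$. For $z\in Y^{S_{\mathcal D}}$, let $\mathcal P_z$ consist of $\mathcal P$ and the properties $x=d\Rightarrow\pm e_i\cdot y\le\pm e_i\cdot z_d$.

We replace preconditions by penalties. If $A$ is defined by inequalities $a_r(\mathbf x)\le0$, put $\pi(\mathbf x)=\max(0,\max_ra_r(\mathbf x))$. For a parameter $L>0$, put $b^L=b+L\pi$. This function is defined on all of $X^k$ and equals $b$ on $A$.

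### 4.1 Bound Propagation

For $c\in C$ and $x\in X$, we define numbers $U_t(c,x)$ and $W_t(c,x)$, intended as upper bounds on $c\cdot y$ and $-c\cdot y$ at input $x$:
$$U_0(c,x)=\|c\|_1,\qquad W_t(c,x)=\min_{Z\ni c}\ \sum_{c'\in Z\setminus\{c\}}\frac{\lambda_{c'}}{\lambda_c}U_t(c',x),$$
$$U_{t+1}(c,x)=\min\Bigl\{\|c\|_1,\ \min\Bigl(b^L(\mathbf x)+\sum_{l\ne j}W_t(c_l,x_l)\Bigr)\Bigr\}.\tag{1}$$
The inner minimum in (1) ranges over the properties of $\mathcal P_z$, the positions $j$ with $c_j=c$, and the tuples $\mathbf x\in X^k$ with $x_j=x$. The circuit formed by $c$ and unit vectors gives $W_t(c,x)\le\|c\|_1$.

Call $z$ *consistent* if $U_t(c,x)+W_t(c,x)\ge0$ for all $t\le T$, $c$ and $x$. Let $\bar U$ and $\bar W$ be the averages of $U_t$ and $W_t$ over $t=0,\dots,T-1$. Define
$$\Delta=\bar U+\bar W,\qquad\theta=\bar U-(1-\beta)\Delta=\beta\Delta-\bar W.$$

**Lemma 4.1.** *Let $z$ be consistent. For every $x\in X$, the system $c\cdot y\le\theta(c,x)$, $c\in C$, defines a nonempty polytope contained in $Y$. Let $g(x)$ be its lexicographically least point. Then, for every property of $\mathcal P_z$ and every $\mathbf x\in X^k$,*
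$$\sum_jc_j\cdot g(x_j)\le b^L(\mathbf x)+2K/T.$$

*Proof.* Consistency gives $\Delta\ge0$. Hence $\theta(\pm e_i,x)\le\bar U(\pm e_i,x)\le1$, and all solutions lie in $Y$.

The circuits generate the cone of nonnegative dependencies among the forms. By Farkas' lemma, it suffices to prove $\sum_{c\in Z}\lambda_c\theta(c,x)\ge0$ for each circuit $Z$. Put $B=\sum_{c\in Z}\lambda_c\bar U(c,x)$. The definition of $W_t$ gives $0\le\lambda_c\Delta(c,x)\le B$ for $c\in Z$. By balance,
$$\sum_{c\in Z}\lambda_c\theta(c,x)=B-\sum_{c\in Z}(1-\beta(c))\,\lambda_c\Delta(c,x)\ge0.$$

Now fix a property and a tuple $\mathbf x$. Consistency gives $U_0-U_T\le U_0+W_T\le2K$. Averaging (1) over $t<T$ therefore yields, for each $j$,
$$\bar U(c_j,x_j)\le b^L(\mathbf x)+\sum_{l\ne j}\bar W(c_l,x_l)+2K/T.$$
Thus $0\le\Delta(c_j,x_j)\le B'$, where $B'=b^L(\mathbf x)+\sum_l\bar W(c_l,x_l)+2K/T$. By balance again,
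$$\sum_j\theta(c_j,x_j)=\sum_j\beta(c_j)\Delta(c_j,x_j)-\sum_j\bar W(c_j,x_j)\le b^L(\mathbf x)+2K/T.\qquad\square$$

### 4.2 Choosing the Labels

A discontinuous function can satisfy $\mathcal P$ and violate the penalized inequalities for every $L$. The next lemma shows that $T$ rounds of propagation do not detect this when $L$ is large enough.

**Lemma 4.2.** *For fixed $\Gamma$ and $T$, one can compute in polynomial time an integer $L$, a finite set $S\supseteq S_{\mathcal D}$ of rational inputs, and linear inequalities defining a polytope $Q\subseteq Y^{S_{\mathcal D}}$, such that:*

1. *every $z\in Q$ is consistent;*
2. *every repair of $S$ restricts on $S_{\mathcal D}$ to a point of $Q$;*
3. *$g(x)$ is computable in polynomial time from rational $z\in Q$ and $x\in X$.*

*Proof.* We unfold the recursion. A *derivation* $\tau$ fixes all its discrete choices: a circuit at each occurrence of $W$, and either the default value or a property and a position at each occurrence of $U$. The inputs that remain to be chosen form a tuple $\xi$, whose first entry is $x$. By induction on $t$, each of $U_t(c,x)$, $W_t(c,x)$ and their sum has the form
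$$\min_\tau\ \min_{\xi:\,\xi_1=x}\ \Bigl(a_\tau+\sum_{v\in\tau}w_v\,b^L_v(\xi|_v)\Bigr).\tag{2}$$
Here $v$ runs over the property applications in $\tau$, the tuple $\xi|_v$ consists of the entries to which $v$ is applied, and $w_v>0$.

The size of $\tau$, the length of $\xi$, and the bit lengths of $a_\tau$ and $w_v$ are bounded in terms of $\Gamma$ and $T$. So there are polynomially many derivations, and they do not depend on $L$ or $z$. Since $b^L$ is a maximum of affine functions, each inner minimum is a linear program. This proves (3), provided that $L$ has polynomial bit length.

The same induction shows that derivations are sound. Suppose that all penalties in $\tau$ vanish at $\xi$, and that a labeling $f$ of the entries of $\xi$ by points of $Y$ satisfies $\mathcal P_z$. Then the bracket in (2) is at least $c\cdot f(x)$ for a derivation of $U_t$, and at least $-c\cdot f(x)$ for a derivation of $W_t$. For a derivation of their sum, it is nonnegative.

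From now on consider all derivations of the sums $U_t+W_t$ with $t\le T$ and $c\in C$, and let $\xi_1$ vary too. Write the bracket as
$$\varphi_\tau(\xi)+\psi_\tau(z)+L\sum_vw_v\pi_v(\xi|_v),$$
with $\varphi_\tau$ affine and $\psi_\tau$ linear. Call $\tau$ *active* if all its penalties vanish at some $\xi$. In that case, linear programming gives the minimum $\mu_\tau$ of $\varphi_\tau$ over such tuples, and a rational minimizer $\xi^\tau$. Define
$$Q=\{z\in Y^{S_{\mathcal D}}:\mu_\tau+\psi_\tau(z)\ge0\text{ for all active }\tau\}.$$
Let $S$ consist of $S_{\mathcal D}$ and the entries of all $\xi^\tau$. Soundness gives (2).

It remains to choose $L$. Let $R$ be an integer of polynomial bit length that bounds all $|\varphi_\tau|$, $|\psi_\tau|$ and $\pi_v$. Minimizing the bracket over $\xi$ amounts to minimizing $\varphi_\tau(\xi)+\psi_\tau(z)+L\sum_vw_vs_v$ over the polytope of pairs $(\xi,s)$ with $\pi_v(\xi|_v)\le s_v\le R$. This polytope does not depend on $L$. At each of its vertices, $\sum_vw_vs_v$ is either zero or at least $2^{-p_0}$, for a polynomially bounded $p_0$ that we can compute.

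Take $L=2^{p_0+1}R$ and $z\in Q$. At a vertex where the sum is zero, $\tau$ is active and the objective is at least $\mu_\tau+\psi_\tau(z)\ge0$. At any other vertex it is at least $-2R+L2^{-p_0}=0$. This proves (1). $\square$

### 4.3 Building the Network

We use bit extraction and averaging over shifted inputs, a technique of Daskalakis et al. (2009) that Fearnley et al. (2022) use to approximate functions by piecewise-linear circuits.

*Proof of Theorem 3.3(a).* We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/(K+2)$ and $T=\lceil8K/\eta\rceil$, and apply Lemma 4.2. If $Q$ is empty, return $S$, which has no repair. Otherwise compute a rational $z\in Q$ of least loss by convex quadratic programming. By Lemma 4.2(2), its loss is at most that of any function satisfying $\mathcal P$.

Let $\Lambda\ge K$ be a common Lipschitz constant of the functions $b^L$, of polynomial bit length. Choose $h=2^{-p}$ with $\Lambda h\le\eta/4$ and $p$ polynomially bounded. On the grid $\{0,h,\dots,1\}^n$, let $\tilde g$ be $g$ with each output rounded toward zero to a multiple of $h$. By Lemma 4.2(3), we can construct in polynomial time a Boolean circuit for $\tilde g$.

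Let $k$ be the greatest length of a type and $J=\lceil8Kkn/\eta\rceil$. The function
$$H(r)=\mathrm{ReLU}(Jr+1)-\mathrm{ReLU}(Jr)$$
equals $1$ for $r\ge0$ and $0$ for $r\le-1/J$. For $i=0,\dots,J-1$, define a network $N_i$ as follows.

- For each input coordinate $s$, start with $r=s/h+i/J$. For $a=p,\dots,0$, compute the bit $\omega_a=H(r-2^a)$ and subtract $2^a\omega_a$ from $r$.
- Run the Boolean circuit on these bits. Negation is $1-\omega$ and conjunction is $\mathrm{ReLU}(\omega+\omega'-1)$.
- Convert the output bits to numbers by an affine map, and clip to $Y$.

The extracted bits are those of $\lfloor s/h+i/J\rfloor$ unless the fractional part of $s/h+i/J$ lies in $(1-1/J,1)$. For each coordinate, this excludes at most one $i$. So for every $x$, all but at most $n$ indices $i$ are *good*: $N_i(x)=\tilde g(x')$ for a grid point $x'$ within distance $h$ of $x$.

Let $N'$ be the average of the $N_i$. Fix a property of $\mathcal P_z$ and a tuple $\mathbf x\in A$. If $i$ is good for all entries of $\mathbf x$, then Lemma 4.1 gives
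$$\sum_jc_j\cdot N_i(x_j)\le b(\mathbf x)+\Lambda h+2K/T+Kh\le b(\mathbf x)+3\eta/4.$$
At most $kn<J$ indices are excluded, and the left side always lies in $[-K,K]$. The excluded indices therefore add at most $2Kkn/J\le\eta/4$ to the average. Hence $N'$ violates $\mathcal P_z$ by at most $\eta$. In particular, $\|N'(d)-z_d\|_\infty\le\eta$ for $d\in S_{\mathcal D}$.

Let $\rho$ be half the least distance between distinct points of $S_{\mathcal D}$, or $1$ if there are fewer than two. Let $N$ be the clipping to $Y$ of
$$N'(x)+\sum_{d\in S_{\mathcal D}}\bigl(z_d-N'(d)\bigr)\,\mathrm{ReLU}\bigl(1-\|x-d\|_\infty/\rho\bigr).$$
At most one term of the sum is nonzero at each $x$. So $N(d)=z_d$ and $\|N-N'\|_\infty\le\eta$. The network $N$ has the required loss, and it violates $\mathcal P$ by at most $(K+1)\eta<\varepsilon$. Every step takes polynomial time. $\square$

**Corollary 4.3 (Small witnesses).** *If $\Gamma$ is balanced and $\varepsilon>0$, there is a number $s(\Gamma,\varepsilon)$, independent of $n$ and $\mathcal P$, with the following property. If every set of at most $s(\Gamma,\varepsilon)$ inputs has a repair, then $\mathcal P$ has an ε-certified network.*

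*Proof.* Run the algorithm with no data. It fails only if $\mu_\tau<0$ for some active $\tau$. By soundness, the entries of $\xi^\tau$ then have no repair, and their number is bounded in terms of $\Gamma$ and $T$. $\square$

### Computational Complexity

A derivation has depth $O(1/\varepsilon)$ and bounded branching. The degree of the polynomial is therefore at most $2^{O(1/\varepsilon)}$, with constants depending on $\Gamma$. For the languages of Example 2, derivations are paths and the degree is $O(1/\varepsilon)$.

## 5 Unbalanced Languages

### 5.1 The Obstruction to Balance

For each form $c$, introduce *literals* $c^+$ and $c^-$. We write $\bar p$ for the opposite of a literal $p$. A type $(c_1,\dots,c_k)$ gives the *clause* $(c_1^+,\dots,c_k^+)$, and a circuit $Z$ gives the clause $(c^-)_{c\in Z}$.

Draw an arc $p\to\bar q$ whenever $p$ and $q$ occupy distinct positions of a clause. Call $p$ *reflecting* if there is a directed path from $\bar p$ to $p$. The next lemma is the q-Horn recognition argument of Boros et al. (1994).

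**Lemma 5.1.** *If $\Gamma$ is unbalanced, then some clause has three positions that hold reflecting literals.*

*Proof.* Number the strongly connected components by distinct integers that do not decrease along arcs. Let $\nu(p)$ be the number of the component of $p$. Put $D(p)=\nu(p)-\nu(\bar p)$ and $w(p)=(1+\mathrm{sgn}\,D(p))/2$. Then $w(\bar p)=1-w(p)$, and a literal of weight $1/2$ is reflecting.

If $p$ and $q$ occupy distinct positions of a clause, the arcs $p\to\bar q$ and $q\to\bar p$ give $D(p)+D(q)\le0$. So if one position has weight $1$, all others have weight $0$. If no clause has three reflecting positions, every clause has total weight at most $1$. Then $\beta(c)=w(c^+)$ balances $\Gamma$. $\square$

### 5.2 Simulating Unit Systems

*Definition 5.2 (Unit system).* A *unit system* has finitely many unknown functions $X\to\mathbb R$ and finitely many constraints of two kinds:

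- *sums* $\pm u_1(x)\pm\dots\pm u_r(x)\le0$, required for all $x\in X$;
- *links* $\pm u(x)\pm u'(x')\ge b$, required for all $(x,x')$ in a rational polytope $A\subseteq X^2$, where $b\in\mathbb Q$.

Its *width* is the greatest $r$. A *δ-solution* satisfies every inequality up to an additive error δ.

Let $x_0=(1/2,\dots,1/2)$.

**Lemma 5.3.** *Fix an unbalanced $\Gamma$ and positive integers $r,M$. There are a constant $\kappa>0$ and a polynomial-time algorithm that turns a unit system of width at most $r$ into a set $\mathcal P$ of properties over $\Gamma$, on the same $X$, and a finite set $S_0\subseteq X$, such that:*

1. *A solution bounded in absolute value by $M$ yields a function $f:X\to Y$ that satisfies $\mathcal P$. If the solution is continuous rational piecewise-linear, then $f$ is computed by a network. If all unknowns vanish at $x_0$, then $f$ vanishes on $S_0$.*
2. *A continuous ε-certified $f:X\to Y$ yields a continuous $\kappa\varepsilon$-solution. If $f$ vanishes on $S_0$, then all unknowns vanish at $x_0$.*

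*Proof.* We transform the system in four steps. In Steps 1–3, new unknowns are *encoded* as rational linear functions of the old ones at the same input. Old unknowns are *decoded* by taking linear combinations and maxima of the new ones at the same input. Encoding preserves solutions and enlarges their bound by a constant factor. Decoding turns δ-solutions into $O(\delta)$-solutions. All constants depend only on $\Gamma$, $r$ and $M$.

*Step 1: normal form.* Split long sums into sums of three terms by introducing unknowns for the partial sums. Pad short sums with an unknown $o$, encoded as $0$ and subject to $o(x)+o(x)\ge0$. For every other unknown $u$, add $\hat u$, encoded as $-u$, with the constraints
$$u(x)+\hat u(x)+o(x)\le0,\qquad u(x)+\hat u(x)\ge0.$$
These force $|u+\hat u|\le3\delta/2$ in a δ-solution. Replace each occurrence of $-u$ by $\hat u$. Now all signs are positive and all sums have three terms.

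*Step 2: constraints shaped like clauses.* We pass to scalar unknowns $z$, each of which has a *sort* in $C$. We allow two kinds of constraints.

- (T) For a type and a nonempty set $I$ of its positions: $\sum_{j\in I}z_j(x_j)\le b$ on a rational polytope, where $z_j$ has sort $c_j$.
- (Z) For a circuit $Z$ and a nonempty $I\subseteq Z$: $\sum_{c\in I}\lambda_cz_c(x)\ge0$ for all $x$, where $z_c$ has sort $c$.

For $z$ of sort $c$, write $\langle c^\pm,z\rangle=\pm z$. Given distinct positions of a clause, with literals $p_j$, we can then impose $\sum_j\alpha_j\langle p_j,z_j(x)\rangle\le0$ for certain constants $\alpha_j>0$.

Let $p$ be reflecting, and fix a path $\bar p=q_0\to\dots\to q_t=p$. The literals $q_{i-1}$ and $\bar q_i$ occupy distinct positions of a clause. So the $i$-th arc lets us impose
$$\langle q_i,z_i(x)\rangle\ge a_i\langle q_{i-1},z_{i-1}(x)\rangle$$
for a constant $a_i>0$. An arc that comes from a circuit leads from a negative literal to a positive literal of a different form. Hence at least one arc of the path comes from a type. On one such arc, where $a_i=1$, we instead impose
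$$\langle q_i,z_i(x')\rangle\ge\langle q_{i-1},z_{i-1}(x)\rangle+b'\quad\text{for }(x,x')\in A.$$
Take $z_1,\dots,z_{t-1}$ fresh and put $\gamma=\prod_ia_i$. For any prescribed $b$, a suitable $b'$ makes the chain imply
$$\gamma\langle p,z_0(x)\rangle+\langle p,z_t(x')\rangle\ge b\quad\text{for }(x,x')\in A.\tag{3}$$
Errors grow by a constant factor along the chain. Conversely, if (3) holds, we satisfy the chain by making its other inequalities tight. We may therefore use (3) as a constraint.

Take $p_1,p_2,p_3$ from Lemma 5.1, with constants $\alpha_j$ and $\gamma_j$. The factors $\gamma_j$ need not equal $1$. We absorb them by placing rescaled copies of each unknown on the vertices of a cube. For each unknown $u$, each $j\in\{1,2,3\}$ and each $v\in\{0,1\}^3$, introduce $z_{u,j,v}$ whose sort is the form of $p_j$. Write
$$u^{j,v}=\frac{\alpha_j\langle p_j,z_{u,j,v}\rangle}{\gamma_1^{v_1}\gamma_2^{v_2}\gamma_3^{v_3}}.$$
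Replace each sum $u_1+u_2+u_3\le0$ by
$$u_1^{j,v}+u_2^{j+1,v}+u_3^{j+2,v}\le0\quad\text{for all }j,v,$$
with upper indices $j$ taken modulo three. These are positive multiples of the constraint that our clause allows.

Replace each link $u(x)+u'(x')\ge b$ by
$$u^{j,v}(x)+u'^{\,j,v'}(x')\ge b$$
on the same polytope, for all $j$ and all ordered pairs $v,v'$ that differ exactly in coordinate $j$. The two denominators differ by the factor $\gamma_j$. So each of these is an instance of (3), possibly with $x$ and $x'$ exchanged.

Encode by $u^{j,v}=u$. Decode $u$ as the average of its 24 copies. Averaging the new constraints recovers the old ones.

*Step 3: vector outputs.* For each constraint $\zeta$ of kind (Z), introduce a function $g_\zeta:X\to\mathbb R^m$. For $c\in I$, call $c\cdot g_\zeta$ a *representative* of $z_c$. For $c\in Z\setminus I$, impose $c\cdot g_\zeta(x)\le0$, which uses one position of a type containing $c$. Give each unknown $z$ that still has no representative a fresh function $g_z$ and the representative $c\cdot g_z$, where $c$ is its sort. Discard the constraints (Z), and substitute representatives into the constraints (T) in all possible ways. Those produced in Step 2 have at most three terms, so the size stays polynomial.

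Decode $z$ as the maximum of its representatives. This preserves the constraints (T). For a constraint $\zeta$ we get
$$\sum_{c\in I}\lambda_cz_c\ge\sum_{c\in I}\lambda_c\,c\cdot g_\zeta=-\sum_{c\in Z\setminus I}\lambda_c\,c\cdot g_\zeta\ge-O(\delta).$$

To encode $g_\zeta$, put $z_c=0$ for $c\in Z\setminus I$ and fix $c_0\in Z$. The other forms of $Z$ are linearly independent. So we can choose $g_\zeta$, linear in the $z_c$, with $c\cdot g_\zeta=z_c$ for $c\ne c_0$. The constraint $\zeta$ then gives $c_0\cdot g_\zeta\le z_{c_0}$. Encode $g_z=zc/\|c\|_2^2$. Every representative of $z$ is at most $z$, so the new constraints hold.

*Step 4: one bounded function.* Multiply all constant terms and all encodings by a small positive rational constant, so that solutions bounded by $M$ are encoded by functions into $Y$. Decoding divides by this constant.

For each form $c$, add a *filler* $g_c:X\to Y$. If a constraint omits a position of its type, with form $c$, add $c\cdot g_c(x_0)$ to the left side and subtract $\|c\|_1$ from the right side. Since $c\cdot g_c\ge-\|c\|_1$, the new constraint implies the old one with the same error. The two are equivalent when $g_c$ is a constant corner of $Y$ that minimizes $c$.

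List all the vector functions as $g_1,\dots,g_s$. Let $\iota_i:X\to X$ rescale the first coordinate onto $[(2i-2)/2s,(2i-1)/2s]$ and fix the other coordinates. The images are disjoint closed slabs. Substituting $g_i=f\circ\iota_i$ gives the set $\mathcal P$. Any functions $g_i$ extend to such an $f$. Piecewise-linear ones extend to a continuous piecewise-linear $f$ by interpolation on a triangulation of $X$.

Let $S_0$ consist of the points $\iota_i(x_0)$ for which $g_i$ is not a filler. Encoding and decoding act pointwise and preserve zero, which gives the claims about $x_0$ and $S_0$. $\square$

### 5.3 Realizable Properties without a Certified Network

Consider the following maps of the torus $\mathbb R^2/\mathbb Z^2$:
$$T_1(s,t)=(s,2t),\quad T_2(s,t)=(s,s+t),\quad T_3(s,t)=(t,s),\quad T_4(s,t)=(s+\tfrac12,t).$$
All four preserve Lebesgue measure. Hence no integrable $u$ satisfies
$$u+u\circ T_2\le u\circ T_1,\qquad u\circ T_1+u\circ T_3+u\circ T_4\ge1,\tag{4}$$
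because the first inequality gives $\int u\le0$ and the second gives $\int u\ge1/3$. A non-measurable solution does exist. Its construction recalls the 2-adic coloring of the plane by Monsky (1970).

**Lemma 5.4.** *Some function $u:\mathbb R^2/\mathbb Z^2\to\{0,1\}$ satisfies (4) at every point.*

*Proof.* The group $G=\mathbb Z[1/2]/\mathbb Z$ is divisible. So its identity map extends to a homomorphism $\chi:\mathbb R/\mathbb Z\to G$. Let $|s|$ denote the order of $\chi(s)$, which is a power of two. Then $|2t|=\max(1,|t|/2)$, and $|s+t|=\max(|s|,|t|)$ whenever $|s|\ne|t|$.

Put $u(s,t)=1$ exactly when $|s|>|t|$. Then $u(s,2t)=0$ exactly when $|s|=1$ or $|s|<|t|$. In both cases $u(s,t)=u(s,s+t)=0$. Also, $u(s,t)$ and $u(s,s+t)$ are never both $1$, since $|s|>|t|$ implies $|s+t|=|s|$. This proves the first inequality.

If $u(s,2t)=u(t,s)=0$, then $|s|=|t|=1$. So $|s+1/2|=2$ and $u(s+1/2,t)=1$. This proves the second. $\square$

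*Proof of Theorem 3.3(b)(1).* Take a unit system on $[0,1]^2$ with unknowns $u,w_1,\dots,w_4,a$. Use pairs of links to impose $w_i(x)=u(x')$ whenever $x'\equiv T_ix\pmod{\mathbb Z^2}$. This condition on $(x,x')$ is a finite union of rational polytopes. Add
$$a(x)+a(x)\ge2,\qquad u+w_2-w_1\le0,\qquad a-w_1-w_3-w_4\le0.$$
Lemma 5.4 gives a solution bounded by $1$.

In a continuous δ-solution, $|\int w_i-\int u|\le\delta$. Integrating the two sums gives $\int u\le3\delta$ and $1\le3\int u+9\delta/2$. Thus $\delta>1/14$. By Lemma 5.3, the corresponding $\mathcal P$ is realizable, and it has no continuous ε-certified function when $\kappa\varepsilon\le1/14$. $\square$

### 5.4 NP-Hardness

We compute the fraction of satisfied clauses of a formula through a flow on an expander, which keeps the error independent of the number of clauses. This use of expanders goes back to Papadimitriou and Yannakakis (1991).

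Let a 3-CNF formula have $n$ variables and $q$ clauses. Read each propositional literal $\ell$ as an input coordinate or one minus that coordinate. The *facets of clause $i$* are the sets $\{x\in X:\ell(x)=1\}$ for its literals $\ell$. Much as in Wurm (2026), put
$$\sigma_i(x)=\max_{\ell\text{ in clause }i}\mathrm{ReLU}(2\ell(x)-1).$$
This function takes values in $[0,1]$, equals $1$ on the facets of clause $i$, and vanishes at $x_0$. It is positive only if the assignment obtained by rounding $x$ satisfies clause $i$.

*Proof of Theorem 3.3(b)(2).* Take the expander of Section 2.3 on the $q$ clauses, delete its loops and orient its edges. Use unknowns $r_i$ for the clauses, $u_e$ for the edges, and two more unknowns $t$ and $s$. Impose:

- $r_i(x)+r_i(x)\ge2$ on the facets of clause $i$;
- $r_i+\sum_{e\text{ leaving }i}u_e-\sum_{e\text{ entering }i}u_e-t\le0$ for each $i$;
- $s(x')-t(x)\ge-9/10$ for all $x,x'$.

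This unit system has width at most $d_0+2$. We first construct solutions.

Let $y\in\{0,1\}^q$ have mean $\bar y$. For every vertex set $V$, the number $|\sum_{i\in V}(\bar y-y_i)|$ is at most $\min(|V|,q-|V|)$. By expansion and the max-flow min-cut theorem, there is a rational flow with net outflow $\bar y-y_i$ at each $i$ and absolute value at most $M=\lceil1/h_0\rceil$ on each edge. Choose the zero flow for $y=0$. Interpolate these flows on a triangulation of $[0,1]^q$ with Boolean vertices. The net outflows are linear in $y$, so they remain correct.

Let $r_i=\sigma_i$, let $t$ be their mean, and let $(u_e(x))_e$ be the flow for $y=(\sigma_i(x))_i$. With $s=1/10$, this is a piecewise-linear solution for every formula. If no assignment satisfies more than $9/10$ of the clauses, then $t\le9/10$. We can then take $s=0$, and all unknowns vanish at $x_0$.

Conversely, suppose that $x$ is a satisfying assignment. In a δ-solution, $r_i(x)\ge1-\delta$ for every $i$. Averaging the second constraint over $i$ cancels the flow and gives $t(x)\ge1-2\delta$. Hence $s(x_0)\ge1/10-3\delta$, which is positive for $\delta<1/30$.

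Apply Lemma 5.3, let $\mathcal D=\{(d,0):d\in S_0\}$, and suppose that $\kappa\varepsilon<1/30$. Some network satisfies $\mathcal P$ exactly, whatever the formula. If at most $9/10$ of the clauses can be satisfied, then every solution of $\mathrm{Synth}(\Gamma,\varepsilon)$ has zero loss. If the formula is satisfiable, then every solution has positive loss. Evaluating a solution on $\mathcal D$ distinguishes the two cases.

Finally, choose $\varepsilon_0$ small enough for both parts of (b). $\square$

## 6 Termination

The CEGIS loop for multiple pairs keeps a finite set $S$ of inputs. In each iteration the learner proposes a network, and the verifier either accepts it or returns a tuple on which a property is violated by at least ε. The entries of that tuple join $S$, and all of $S$ is relabeled. Old labels may change, which is the difficulty identified by Zavatteri et al. (2026, Section 6).

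**Corollary 6.1.** *Let $\Gamma$ be a language.*

1. *Suppose that $\Gamma$ is balanced, $\mathcal P$ is realizable and $\varepsilon>0$ is rational. One can compute $\ell>0$ with the following property. Require the labels on $S$ to be $\ell$-Lipschitz and to violate $\mathcal P$ by at most $\varepsilon/2$. Let the learner return any $\ell$-Lipschitz network that matches them. Then both steps are always possible, and the loop terminates for every choice of counterexamples.*
2. *Suppose that $\Gamma$ is unbalanced and $\varepsilon\le\varepsilon_0$. For some $\mathcal P$ over $\Gamma$ with $n=2$, every finite set has a repair, and the loop runs forever with every learner.*

*Proof.* (1) Theorem 3.3(a) gives an $\varepsilon/2$-certified network. Compute a Lipschitz bound $\ell$ from its weights. Its restriction to any $S$ is an admissible labeling. For any admissible rational labels $(y_d)_{d\in S}$, apply the formula $\min_d(y_d+\ell\|x-d\|_\infty)$ of McShane (1934) to each output and clip to $Y$. This gives an $\ell$-Lipschitz network that matches them.

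The rest adapts the covering argument of Zavatteri et al. (2026, Theorem 5.1) to tuples. Although labels change, each proposed network violates a property by at most $\varepsilon/2$ on all earlier counterexample tuples. The violation is a Lipschitz function of the tuple, with constant $\ell'=K\ell+\mathrm{Lip}(b)$. A new counterexample to that property is therefore at distance at least $\varepsilon/(2\ell')$ from the earlier ones. Since $X^k$ is compact, each property has finitely many counterexamples.

(2) Use Theorem 3.3(b)(1). The realizing function supplies all repairs, and the verifier rejects every network. $\square$

## 7 Variable Tolerance and Disjunctions

Theorem 3.3(a) fixes ε and excludes disjunctions. Neither restriction can simply be dropped, unless P = NP. To relax a disjunction by ε, we relax each of its inequalities.

**Proposition 7.1.** *Let $m=1$. The synthesis problem is NP-hard in each of these settings:*

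1. *the language is $\{(1),(-1),(1,-1)\}$, which is balanced, and $1/\varepsilon$ is part of the input, written in unary;*
2. *$\varepsilon=1/20$, and the postconditions are output bounds and disjunctions $\pm y_1\le b_1\vee\pm y_2\le b_2$, for any one fixed choice of the two signs.*

*Proof.* We use the notation of Section 5.4 and combine several functions into one by means of slabs.

(1) Use functions $u_0,\dots,u_q,s$ and the data point $s(x_0)=0$. Impose $u_0\ge0$, the inequality $u_i\ge u_{i-1}+1/q$ on the facets of clause $i$, and $s(x')\ge u_q(x)-1+1/q$ everywhere. The functions $u_i=\sum_{j\le i}\sigma_j/q$ and $s=1/q$ satisfy these properties. If the formula is unsatisfiable, $s=0$ works too. If it is satisfiable, every ε-certified function has $s(x_0)>1/q-(q+2)\varepsilon$. So for $\varepsilon=1/(q(q+2))$, a solution has zero loss exactly when the formula is unsatisfiable.

(2) For opposite signs, keep the same functions and data point. Impose $u_0\ge1$, the disjunction $u_{i-1}\le0\vee u_i\ge1$ on the facets of clause $i$, and $u_q(x)\le0\vee s(x')\ge1$ everywhere. The constant $1$ satisfies these properties. If the formula is unsatisfiable, they are also satisfied by $s=0$ and the indicators $u_i$ of the points that lie on a facet of each of the first $i$ clauses. If it is satisfiable, every ε-certified function has $s(x_0)>1-\varepsilon$. Again the loss decides satisfiability.

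For equal signs, we may assume by symmetry that both are positive. Place the vertices of a graph at distinct data points with label $1$, and impose $y_1\le0\vee y_2\le0$ on each edge. The least loss of a satisfying function is the size $\mathrm{vc}$ of a minimum vertex cover. Every solution has loss between $(1-\varepsilon)^2\mathrm{vc}$ and $\mathrm{vc}$. It therefore approximates $\mathrm{vc}$ within the factor $(20/19)^2<7/6$. $\square$

## 8 Conclusions and Future Work

For linear properties on bounded domains, balance decides whether realizability guarantees an ε-certified network for every ε. Unless P = NP, it also decides whether a network of minimal loss can be built in polynomial time for every fixed ε. The negative results are worst-case statements over all polyhedral preconditions, so a particular specification over an unbalanced language may still be easy.

Several questions remain.

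**Practical algorithms.** The degree of our polynomial grows quickly with $1/\varepsilon$, and the weights may be exponentially large. We control the loss on the dataset and prove nothing about generalization. The bounds of Section 4.1 might serve as labels for an ordinary learner.

**Unbalanced languages.** We do not know whether the infimum of the tolerances achievable by networks is computable for these languages. Theorem 3.3(b) shows that finite sets of counterexamples cannot always certify a lower bound on it.

**Disjunctions.** Proposition 7.1 treats a single output. A classification of disjunctive postconditions on several outputs is open.
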